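\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Degrees of freedom of quorum-sensing networks with contracting components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes that contract for every value of a shared signal synchronize with all nodes of their own kind. This says little about their common motion, and nothing when all nodes differ. This paper determines, up to constant factors, how complicated the motion can be at large gain. Let the nodes contract in arbitrary norms, let the $d$-dimensional medium contract in the Euclidean norm, and let $\Gamma$ be the normalized gain of the loop between them. If the network is autonomous or time-periodic, every compact invariant set has Hausdorff dimension at most $8d\,\Gamma^{2/3}$ and topological entropy at most $4d\,\Gamma^{2/3}$ times the contraction rate, whatever the number and the dimensions of the nodes. The exponent becomes $1/(2-\abs{1/2-1/p})$ for nodes contracting in an $\ell_p$ norm, and $1/2$ for nodes of bounded dimension in any norms. Explicit time-periodic networks with a scalar medium attain each exponent, for both dimension and entropy. For the dimension, autonomous networks already attain all the $\ell_p$ exponents, including $2/3$.
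\end{abstract}

\section{Introduction}

A population of cells can do things that none of its members does alone. A standard example is quorum sensing, in which cells secrete a molecule into their surroundings and respond to its concentration. Coupling of this type can align existing rhythms (Garcia-Ojalvo et al.\ 2004), and it can also create them (Danino et al.\ 2010). That coupling may set individually stable cells in motion has been known since Smale (1974).

Russo \& Slotine (2010) studied such networks by means of contraction theory (Lohmiller \& Slotine 1998, Wang \& Slotine 2005). They proved that nodes with the same dynamics synchronize if they contract for every signal of the medium. Each group of identical nodes can then be replaced by one representative. The reduced model still has as many variables as the medium and all the different node types together, so nothing is gained for a fully heterogeneous population. Theorem~7 of their preprint goes much further: it asserts that identical nodes entrain to a periodic input as soon as the medium also contracts. That assertion needs an additional hypothesis, such as a small loop gain (see Section~\ref{sec:periodic}). The question remains of how far the reduction can really be pushed. How many collective degrees of freedom can contracting nodes and a contracting medium sustain?

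The closest results concern the contraction of $k$-dimensional volumes (Muldowney 1990, Wu et al.\ 2022). Sufficient conditions are available for Lurie systems (Ofir, Ovseevich \& Margaliot 2024) and, when $k=2$, for general feedback interconnections (Angeli et al.\ 2023, Ofir, Bullo \& Margaliot 2024). For a scalar medium and loop gain $\Gamma$, a direct application of the classical compound matrix formulas gives a dimension bound of order $\Gamma^{1/2}$ in the Euclidean norm, and of order $\Gamma$ in the $\ell_1$ norm, which Russo and Slotine use for their genetic circuit. Delay equations are also related, since a contracting population acts on its medium as a fading memory. For these, finiteness of the dimension goes back to Mallet-Paret (1976), and Anikushin (2023) obtained estimates that are asymptotically sharp in the length of a single delay. We know of no earlier determination of the growth in $\Gamma$ for non-Euclidean norms.

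In this paper we find that growth. Section~\ref{sec:main} proves the upper bounds of Table~\ref{tab}. Section~\ref{sec:periodic} constructs time-periodic networks with a prescribed period map, and uses them to show that the first three rows are sharp for both dimension and entropy. Section~\ref{sec:N} does the same for the last row. It also shows that $N$ nodes of bounded dimension and bounded individual gains, sharing a scalar medium, can have order $\sqrt N$ degrees of freedom and no more. Section~\ref{sec:ring} attains the dimension bounds of the first three rows with an autonomous network of identical linear nodes.

\begin{table}[th]
\centering
\caption{Bounds on the number of degrees of freedom, for a medium contracting in the Euclidean norm of $\R^d$. Each exponent is optimal as $\Gamma\to\infty$, already for $d=1$. The Euclidean upper bound is classical in substance.}
\label{tab}
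\medskip
\begin{tabular}{|l|c|}
\hline
node norms & upper bound\\
\hline
arbitrary (in particular $\ell_1$, $\ell_\infty$) & $8d\,\Gamma^{2/3}$\\
$\ell_p$ & $C(p,d)\,\Gamma^{1/(2-\abs{1/2-1/p})}$\\
Euclidean & $2d\,\Gamma^{1/2}$\\
arbitrary, node dimensions at most $n$ & $2d\,(8^n\Gamma)^{1/2}$\\
\hline
\end{tabular}
\end{table}

The main upper bound opens the loop with a virtual system, as Russo and Slotine do, and then closes it with a Fredholm determinant. Relations between determinants and unstable growth are familiar from time-varying versions of Bode's integral (Iglesias 2001) and from Evans function theory (Gesztesy et al.\ 2007). The quantity $\abs{1/2-1/p}$ plays a similar role in eigenvalue estimates for nuclear operators on $L_p$ (Johnson et al.\ 1979). The examples use time multiplexing, as in Appeltant et al.\ (2011), together with Hadamard matrices and Rudin--Shapiro polynomials. That feedback can make a fading-memory system simulate other systems was shown by Maass et al.\ (2007); the issue here is the gain that this requires.

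\section{Volume contraction tools}

\subsection{Basic results}

We write $\mu$ for the matrix measure induced by a norm. If $\mu(A(t))\le-\lambda$, the transition matrix of $\dot\xi=A(t)\xi$ satisfies $\norm{\Phi(t,s)}\le e^{-\lambda(t-s)}$ for $t\ge s$. The singular values of a matrix or compact operator $X$ are $s_1(X)\ge s_2(X)\ge\cdots$. Their product $\omega_k(X)=s_1(X)\cdots s_k(X)$ is the largest factor by which $X$ expands $k$-volumes. For $p\in[1,\infty]$, with conjugate exponent $p'$, we set
$$
\delta=\abs{1/2-1/p}.
$$

Take a smooth system whose solutions exist for all positive times. Along a trajectory, let $J$ be the derivative of the state at time $t_0+\tau$ with respect to the state at time $t_0$.

\begin{Definition}
The system has \emph{at most $\Delta$ degrees of freedom}, at rate $\lambda>0$, if there is a constant $K$ such that
\begin{equation}\label{eq:dof}
\omega_k(J)\le K e^{\lambda(\Delta-k)\tau/2}
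\end{equation}
for all $k$, all trajectories, all $t_0$ and all $\tau\ge0$.
\end{Definition}

The name is justified by the following standard consequences. An autonomous system is regarded as periodic with any period.

\begin{Theorem}[Dimension and entropy]\label{thm:standard}
Let a time-periodic system satisfy (\ref{eq:dof}) with $\Delta\ge0$. Then each compact invariant set of its period map has Hausdorff dimension at most $\Delta$, and topological entropy per unit time at most $\lambda\Delta/2$.
\end{Theorem}
\begin{proof}
Define $\omega_{k+\sigma}=\omega_k^{1-\sigma}\omega_{k+1}^{\sigma}$ for $0<\sigma<1$, with $\omega_0=1$. Then (\ref{eq:dof}) extends to real $k$. Douady \& Oesterl\'e (1980) proved that a compact invariant set of a smooth map has dimension at most $k$ if the derivative satisfies $\sup\omega_k<1$ on it. For $k>\Delta$ this applies to a high iterate of the period map. By (\ref{eq:dof}), the positive Lyapunov exponents of any invariant measure sum to at most $\lambda\Delta/2$. This sum bounds the entropy of the measure (Ruelle 1978), and the variational principle completes the proof.
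\end{proof}

We also use the trace bound (see Muldowney 1990): for the transition matrix of $\dot\xi=A(t)\xi$, the quantity $\log\omega_k$ is at most the time integral of the sum of the $k$ largest eigenvalues of $(A+A^T)/2$.

\subsection{Singular values and determinants}\label{sec:schatten}

The Schatten norm of a compact operator on a Hilbert space is $\norm{X}_{S_r}=(\sum_j s_j(X)^r)^{1/r}$. For an integral operator, $\norm{X}_{S_2}$ is the $L^2$ norm of the kernel. The following facts are in Gohberg \& Krein (1969) and Simon (2005).
\begin{itemize}
\item[(a)] $\norm{XY}_{S_1}\le\norm{X}_{S_2}\norm{Y}_{S_2}$. For $X\in S_1$, the determinant $\det(I+X)$ is the product of $1+\chi$ over the eigenvalues $\chi$ of $X$. It is multiplicative, and $\abs{\det(I+X)}\le\prod_j(1+s_j(X))$.
\item[(b)] If $Y$ has rank at most $k$, then $s_{j+k}(X+Y)\le s_j(X)$.
\item[(c)] (Horn's inequality) $\prod_j(1+s_j(XY))\le\prod_j(1+s_j(X)s_j(Y))$.
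\item[(d)] (Three lines theorem) Let $X_w$ be bounded and continuous on $0\le\operatorname{Re}w\le1$ and analytic inside. Suppose $\norm{X_w}_{S_1}\le M$ on $\operatorname{Re}w=0$ and $\norm{X_w}_{S_2}\le M$ on $\operatorname{Re}w=1$. Then $\norm{X_w}_{S_r}\le M$ for $w\in(0,1)$ and $1/r=1-w/2$.
\end{itemize}

\section{Main Results}\label{sec:main}

We begin with nodes that contract in arbitrary norms, and then examine what is gained by restricting their norms or their dimensions.

\subsection{The mathematical model and the two-thirds law}

We study smooth networks of the form
\begin{equation}\label{eq:model}
\begin{array}{ll}
\dot x_i=f_i(x_i,z,t), & i=1,\ldots,N,\\
\dot z=g(z,x_1,\ldots,x_N,t),
\end{array}
\end{equation}
with $x_i\in\R^{n_i}$ and $z\in\R^d$. This includes the medium dynamics $g(z,\Psi(x_1,\ldots,x_N),t)+r(t)$ of Russo and Slotine. Node $i$ carries its own norm $\abs{\cdot}_{(i)}$, with matrix measure $\mu_{(i)}$. The medium carries the Euclidean norm, which is no restriction when $d=1$. Operator norms are those induced by these choices.

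\begin{Definition}
Network (\ref{eq:model}) has \emph{rate $\lambda>0$ and loop gain $\Gamma$} if there are positive numbers $b_i,c_i$ such that, at all states and times,
$$
\mu_{(i)}\Bigl(\frac{\partial f_i}{\partial x_i}\Bigr)\le-\lambda,\quad
\mu_2\Bigl(\frac{\partial g}{\partial z}\Bigr)\le-\lambda,\quad
\Bigl\lVert\frac{\partial f_i}{\partial z}\Bigr\rVert\le b_i,\quad
\Bigl\lVert\frac{\partial g}{\partial x_i}\Bigr\rVert\le c_i,
$$
and $\sum_i b_ic_i\le\lambda^2\Gamma$.
\end{Definition}

These bounds exclude finite escape times. Degrees of freedom are always counted at the rate $\lambda$ of the network.

\begin{Theorem}\label{thm:general}
A network with rate $\lambda$ and loop gain $\Gamma$ has at most $8d\,\Gamma^{2/3}$ degrees of freedom.
\end{Theorem}

We first fix notation for the whole Section. Rescale and shift time so that $\lambda=1$ and $t_0=0$, and fix a trajectory on $[0,\tau]$. After multiplication by $e^{t/2}$, displacements along it obey
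\begin{equation}\label{eq:var}
\dot\xi_i=A_i(t)\xi_i+B_i(t)\zeta,\qquad
\dot\zeta=A_0(t)\zeta+\sum_i C_i(t)\xi_i .
\end{equation}
Here $\norm{B_i}\le b_i$ and $\norm{C_i}\le c_i$. The transition matrices of the $A_i$ satisfy $\norm{\Phi_i(t,s)}\le e^{-(t-s)/2}$ for $i=0,\ldots,N$. The transition matrix of (\ref{eq:var}) over $[0,\tau]$ is $W=e^{\tau/2}J$. On $L^2([0,\tau];\R^d)$, the responses of the population and of the medium are the operators
$$
(\cH w)(t)=\int_0^t\sum_i C_i(t)\Phi_i(t,s)B_i(s)w(s)\,ds,\qquad
(\cM y)(t)=\int_0^t\Phi_0(t,s)y(s)\,ds .
$$

\begin{Lemma}\label{lem:loop}
Let $1<r\le2$. If $\norm{\cH}_{S_r}\le\kappa\,(d\tau)^{1/r}$ for all trajectories and all $\tau$, then the network has at most $8d\,\kappa^{r/(r+1)}$ degrees of freedom.
\end{Lemma}
\begin{proof}
\emph{Opening the loop.} Consider the virtual system obtained from (\ref{eq:var}) by replacing $B_i\zeta$ with $B_iw$, where $w\in L^2$ is a free input. If $v$ is its initial state, then
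$$
\zeta(\cdot)=\cO v+\cK w,\qquad (\xi(\tau),\zeta(\tau))=Ev+\cL w
$$
for some linear maps $\cO,E,\cL$, with $\cK=\cM\cH$. The virtual system is a hierarchy of contracting systems with bounded couplings. Its transition matrix is therefore bounded by $K_0e^{-(t-s)/4}$, with $K_0$ depending only on the network. Hence $\cO,\cK,E,\cL$ are bounded independently of $\tau$ and of the trajectory.

Both $\cM$ and $\cH$ are in $S_2$, so $\cK\in S_1$. As a Volterra operator with bounded kernel, $\cK$ has no nonzero eigenvalue. Thus $I-\cK$ is invertible, and $\det(I-\cK)=1$ by (a). Setting $w=\zeta$ recovers (\ref{eq:var}), so
$$
W=E+\cL(I-\cK)^{-1}\cO .
$$

\emph{Closing the loop.} By the singular value decomposition, $\omega_k(W)=\det(PWQ)$ for some $P$ with $k$ orthonormal rows and some $Q$ with $k$ orthonormal columns. On $L^2\oplus\R^k$, define $X$ by
$$
I+X=\begin{bmatrix}I-\cK&-\cO Q\\ P\cL&PEQ\end{bmatrix}
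=\begin{bmatrix}I-\cK&0\\ P\cL&I\end{bmatrix}
\begin{bmatrix}I&-(I-\cK)^{-1}\cO Q\\ 0&PWQ\end{bmatrix}.
$$
The factorization gives $\det(I+X)=\omega_k(W)$. The operator $X$ differs from $(-\cK)\oplus0$ by an operator of rank at most $2k$. By (a), (b) and (c),
\begin{equation}\label{eq:det}
\omega_k(W)\le(1+\norm{X})^{2k}\prod_j\bigl(1+s_j(\cM)s_j(\cH)\bigr).
\end{equation}
Since $k$ is at most the dimension of the network, the first factor is bounded by a constant $K$ independent of $k$, $\tau$ and the trajectory.

\emph{The medium.} We claim that $s_j(\cM)\le d\tau/j$. Divide $[0,\tau]$ into $l=\lceil j/d\rceil$ equal intervals. On the interval starting at $t_*$,
$$
(\cM y)(t)=\Phi_0(t,t_*)(\cM y)(t_*)+\int_{t_*}^t\Phi_0(t,s)y(s)\,ds .
$$
The first terms together form an operator of rank at most $(l-1)d\le j-1$, because $(\cM y)(0)=0$. The second terms form a block diagonal operator of norm at most $\tau/l\le d\tau/j$. The claim follows from (b).

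\emph{Summation.} The hypothesis gives $s_j(\cH)\le\kappa(d\tau/j)^{1/r}$. Put $\theta=r/(r+1)\in(1/2,2/3]$. The logarithm of the product in (\ref{eq:det}) is at most
$$
\int_0^\infty\log\Bigl(1+\kappa\Bigl(\frac{d\tau}{y}\Bigr)^{1/\theta}\Bigr)\,\mathrm{d}y
=\frac{\pi}{\sin\pi\theta}\,\kappa^\theta d\tau\le4\kappa^\theta d\tau .
$$
As $\omega_k(J)=e^{-k\tau/2}\omega_k(W)$, this is (\ref{eq:dof}) with $\Delta=8d\kappa^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The kernel of $\cH$ is a $d\times d$ matrix of operator norm at most $\Gamma e^{-(t-s)/2}$. Its squared Frobenius norm is at most $d\,\Gamma^2e^{-(t-s)}$, so $\norm{\cH}_{S_2}\le\Gamma(d\tau)^{1/2}$. Apply Lemma~\ref{lem:loop} with $r=2$ and $\kappa=\Gamma$.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item No two nodes need be alike. If the medium senses a population average, so that $b_i\le b$ and $c_i\le c/N$, the bound is independent of $N$. Only the transient constant $K$ may depend on the size of the network.
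\item If $\Gamma<1$, the usual small-gain argument makes the whole network contracting. For $\lambda=1$, use the norm $\abs{\zeta}_2+\alpha\sum_i c_i\abs{\xi_i}_{(i)}$ with $1<\alpha<1/\Gamma$. Our interest is in large $\Gamma$.
\item For $\ell_1$ nodes and $d=1$, the same norm with $\alpha=2$ gives column sums at most $-1/2$ for the node variables and $2\Gamma-1$ for the medium. Adding $k$ of them bounds the $\ell_1$ measure of the $k$-th compound matrix, and yields volume contraction for $k>4\Gamma$. This is the linear bound mentioned in the Introduction.
\end{itemize}

\subsection{Nodes contracting in an $\ell_p$ norm}

The previous proof used only the size of the kernel of $\cH$. For $\ell_p$ nodes, we can also use the fact that the past influences the future through a vector of $\ell_p$. The following Lemma is proved in the Appendix.

\begin{Lemma}\label{lem:interp}
Let $1<p<\infty$, $p\ne2$, and $1/r=1-\delta$. Let $b(s),c(t)\in\R^n$ be continuous functions on two compact intervals. Suppose $\abs{b(s)}_p\le\beta(s)$ and $\abs{c(t)}_{p'}\le\alpha(t)$, with $\alpha,\beta$ positive and continuous. Then the operator with kernel $c(t)^Tb(s)$ has $S_r$ norm at most $\norm{\alpha}_{L^2}\norm{\beta}_{L^2}$.
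\end{Lemma}

\begin{Theorem}\label{thm:lp}
Let $p\in[1,\infty]$. Suppose the network has rate $\lambda$ and loop gain $\Gamma$ for node norms $\abs{x}_{(i)}=\abs{\Theta_ix}_p$, with $\Theta_i$ constant and invertible. Then it has at most $C(p,d)\,\Gamma^{1/(2-\delta)}$ degrees of freedom, where $C(p,d)$ depends only on $p$ and $d$.
\end{Theorem}
\begin{proof}
The cases $p=1,\infty$ are covered by Theorem~\ref{thm:general}, and $p=2$ by Theorem~\ref{thm:half} below. For the other values, change coordinates so that $\Theta_i=I$, and let $1/r=1-\delta$.

A dyadic interval of length $2^{\ell+1}$ and midpoint $t_*$ determines the square
$$
t_*-2^\ell<s<t_*<t<t_*+2^\ell,
$$
which we say has level $\ell\in\Z$. These squares partition $\{0<s<t\}$ up to a null set. At most $\tau2^{-\ell}$ squares of level $\ell$ meet $[0,\tau]^2$. Squares of the same level have disjoint $s$-ranges and disjoint $t$-ranges.

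On such a square, the contribution of node $i$ to the kernel of $\cH$ factors as
$$
\bigl[C_i(t)\Phi_i(t,t_*)\bigr]\,\bigl[\Phi_i(t_*,s)B_i(s)\bigr].
$$
Lemma~\ref{lem:interp} applies to each of its $d^2$ entries, with $\alpha=c_ie^{-(t-t_*)/2}$ and $\beta=b_ie^{-(t_*-s)/2}$. Summing over entries and nodes, the part of $\cH$ on one square has $S_r$ norm at most $d^2\Gamma\min(2^\ell,1)$. Each level is an orthogonal direct sum, and so
$$
\norm{\cH}_{S_r}\le d^2\,\Gamma\,\tau^{1/r}\sum_{\ell\in\Z}2^{-\ell/r}\min(2^\ell,1).
$$
The series converges because $r>1$. Lemma~\ref{lem:loop} gives the result, since $r/(r+1)=1/(2-\delta)$.
\end{proof}

\subsection{Euclidean nodes and nodes of bounded dimension}

Exponents above $1/2$ require the individual nodes to be large; having many of them is not enough. The reason is that a monotone family of norms can be approximated by a monotone family of Euclidean norms. The proof is again in the Appendix.

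\begin{Lemma}\label{lem:ellipsoid}
Let $\norm{\cdot}_t$, $0\le t\le\tau$, be norms on an $n$-dimensional space, continuous and nonincreasing in $t$. There are quadratic forms $q_t$, smooth and nonincreasing in $t$, with $\norm{v}_t^2\le q_t(v)\le64^n\norm{v}_t^2$.
\end{Lemma}

\begin{Theorem}\label{thm:half}
Suppose the network has rate $\lambda$ and loop gain $\Gamma$. Then: i) if all node norms are Euclidean, it has at most $2d\,\Gamma^{1/2}$ degrees of freedom; ii) if the norms are arbitrary and $n_i\le n$ for all $i$, it has at most $2d\,(8^n\Gamma)^{1/2}$ degrees of freedom.
\end{Theorem}
\begin{proof}
i) Use orthonormal coordinates and multiply $\xi_i$ by $(c_i/b_i)^{1/2}$. The stacked matrices $B=(B_i)$ and $C=(C_i)$ then have norm at most $\Gamma^{1/2}$. Since $\mu_2(A_i)\le0$, the symmetric part of the matrix of (\ref{eq:var}) is bounded above by
$$
\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad Y=\tfrac12(B+C^T).
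$$
This matrix has at most $d$ positive eigenvalues, each at most $\Gamma^{1/2}$. The trace bound gives $\omega_k(W)\le K\exp(d\,\Gamma^{1/2}\tau)$, as required.

ii) Apply Lemma~\ref{lem:ellipsoid} to $\norm{v}_t=\abs{\Phi_i(t,0)v}_{(i)}$. Write $q_t(v)=\abs{R_i(t)v}_2^2$ with $R_i$ smooth and positive definite, and put $\Theta_i(t)=R_i(t)\Phi_i(t,0)^{-1}$. Then
$$
\abs{\xi}_{(i)}\le\abs{\Theta_i(t)\xi}_2\le8^n\abs{\xi}_{(i)},
$$
and $\abs{\Theta_i(t)\xi(t)}_2$ is nonincreasing along every solution of $\dot\xi=A_i\xi$. In the coordinates $\Theta_i(t)\xi_i$, the diagonal blocks of (\ref{eq:var}) therefore have $\mu_2\le0$, and the couplings have Euclidean norms at most $8^nb_i$ and $c_i$. This is all that part i) used, now with $8^n\Gamma$ in place of $\Gamma$. Undoing the change of coordinates at times $0$ and $\tau$ costs a factor independent of $\tau$ and of the trajectory.
\end{proof}

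\section{Prescribing the collective behavior}\label{sec:periodic}

We now turn to lower bounds. The idea is to send $m$ numbers through a scalar medium, one after another. A time slot of length $1/m$ attenuates its number by $m^{-2}$, since the signal is integrated once by the medium and once by a node. Spreading the numbers with a Hadamard matrix recovers a factor $m^\delta$ in $\ell_p$, and a second pass undoes the spreading. Throughout, $\eps=e^{-2}$.

\begin{Theorem}\label{thm:realize}
There is an absolute constant $C$ with the following property. Let $p\in[1,\infty]$, let $m$ be a power of two, and let $F:\R^m\to\R^m$ be smooth with $\norm{\partial F/\partial u}_p\le L$. For every $N$, there is a network of period $2$, with a scalar medium and $N$ identical linear nodes of dimension $2m$, such that:
\begin{enumerate}
\item it has rate $1$ and loop gain $C(1+L)m^{2-\delta}$ for the $\ell_p$ norm;
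\item in suitable linear coordinates, its period map is the product of
\begin{equation}\label{eq:henon}
(u,v)\mapsto(F(u)-\eps^2v,\ u),\qquad u,v\in\R^m,
\end{equation}
and multiplication by $\eps$ in all remaining coordinates.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $h_1,\ldots,h_m\in\{\pm1\}^m$ be the columns of Sylvester's symmetric Hadamard matrix. Then $U=m^{-1/2}[h_1\cdots h_m]$ satisfies $U^2=I$. With $e_j$ the standard basis, set $a=m^{2-\delta}$ and
$$
(\beta_j,\gamma_j)=\begin{cases}(m^{-1/p}h_j,\ e_j)&p\ge2,\\ (e_j,\ m^{-1/p'}h_j)&p<2.\end{cases}
$$
In both cases $\abs{\beta_j}_p=\abs{\gamma_j}_{p'}=1$ and
\begin{equation}\label{eq:had}
\frac{a}{m^2}\sum_{j=1}^m\beta_j\gamma_j^T=U .
\end{equation}
Fix a smooth function $\phi$, compactly supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. For $1\le j\le2m$, let
$$
\phi_j(t)=\phi(mt-j+1),\qquad\psi_j(t)=\phi'(mt-j+1).
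$$
Both are supported in the slot $((j-1)/m,j/m)$, and $\dot\phi_j=m\psi_j$. Put $G(u)=F(u)/\eps-2u$.

The state of node $i$ is $(u_i,w_i)\in\R^m\times\R^m$, and $(u,w)$ denotes the average over the nodes. For $0\le t\le2$, the network is
\begin{equation}\label{eq:mux}
\begin{aligned}
\dot w_i&=-w_i+z\sum_{j=1}^m\phi_j(t)\beta_j,\qquad
\dot u_i=-u_i+z\sum_{j=1}^m\phi_{m+j}(t)\beta_j,\\
\dot z&=-z+a\sum_{j=1}^m\Bigl[\psi_j(t)\,e^{-t}\gamma_j^TG(e^tu)+\psi_{m+j}(t)\,\gamma_j^Tw\Bigr].
\end{aligned}
\end{equation}
The couplings vanish near $t=0$ and $t=2$, so the periodic extension is smooth. Only one slot is active at a time. We may therefore take
$$
b_i=\max\abs{\phi},\qquad c_i=\frac aN\,(e^2L+2)\max\abs{\phi'},
$$
which proves the first statement.

For the second, let a hat denote multiplication by $e^t$. On $[0,1]$, $\hat u$ is constant. In slot $j\le m$,
$$
\hat z(t)=z(0)+\frac am\,\phi_j(t)\,\gamma_j^TG(u(0)),
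$$
so $\hat z$ returns to $z(0)$ at the end of the slot. Since $\int\phi_j=0$ and $\int\phi_j^2=1/m$, the slot adds $am^{-2}\beta_j\gamma_j^TG(u(0))$ to $\hat w$. By (\ref{eq:had}),
$$
\hat w(1)=w(0)+UG(u(0)).
$$
On $[1,2]$, $\hat w$ is constant, and the same computation gives $\hat u(2)=u(0)+U\hat w(1)$. As $U^2=I$, one period acts by
$$
u^+=\eps\,(u+Uw+G(u)),\qquad w^+=\eps\,(w+UG(u)),\qquad z^+=\eps z .
$$
Replace $w$ by the coordinate $v=(u-Uw)/\eps$. Then $v^+=u$ and
$$
u^+=\eps\,(2u-\eps v+G(u))=F(u)-\eps^2v .
$$
Finally, the deviations of the nodes from their average are multiplied by $\eps$ in each period.
\end{proof}

\subsubsection*{Two examples}

In both examples $F$ is bounded, so the period map has a compact global attractor. Also, $L$ is independent of $m$ and $p$, so the loop gain is $O(m^{2-\delta})$.

\medskip\noindent{\bf Chaos in $m$ channels.}
Let $F$ apply to each coordinate a smooth, compactly supported function $F_0$ with $F_0(u)=10(u-\sigma)$ for $\abs{u-\sigma}\le1/2$, $\sigma=\pm1$. Then (\ref{eq:henon}) is a product of $m$ planar maps, whose orbits satisfy $u_{k+1}+\eps^2u_{k-1}=F_0(u_k)$. For any $\sigma\in\{\pm1\}^{\Z}$, the equations
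$$
u_k=\sigma_k+(u_{k+1}+\eps^2u_{k-1})/10,\qquad k\in\Z,
$$
have a unique bounded solution, given by a Neumann series. It satisfies $\abs{u_k-\sigma_k}\le1/4$, so it is an orbit and it determines $\sigma$. It also depends continuously on $\sigma$ in the product topology.

Each planar factor thus contains the full shift on two symbols. A constant sequence gives a fixed point whose multipliers solve $\chi^2-10\chi+\eps^2=0$, so one of them exceeds $1$. The product of these fixed points has an $m$-dimensional unstable manifold, which lies in the attractor. Hence the attractor satisfies
\begin{equation}\label{eq:lower}
\text{dimension}\ge m,\qquad\text{entropy per unit time}\ge\tfrac12\,m\log2 .
\end{equation}

Given a large $\Gamma$, choose the largest admissible power of two $m$. Both quantities in (\ref{eq:lower}) are then at least $c\,\Gamma^{1/(2-\delta)}$, with $c>0$ absolute. Thus, for $d=1$, Theorems~\ref{thm:general}, \ref{thm:lp} and \ref{thm:half}~i) are sharp up to constants.

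For general $d$, run $d$ uncoupled copies, and give each node the Euclidean combination of the norms of its $d$ parts. The loop gain is unchanged, while both bounds in (\ref{eq:lower}) are multiplied by $d$. So the factor $d$ in Theorems~\ref{thm:general} and \ref{thm:half}~i) is sharp as well.

\medskip\noindent{\bf An attracting torus.}
A dimension of the same order can be observed from an open set of initial conditions. Identify $\R^2$ with $\mathbb C$, and let
$$
F_\alpha(u)=(e^{\ii\alpha}+\eps^2e^{-\ii\alpha})\,\varrho(\abs{u})\,u/\abs{u},
$$
where $\varrho$ is smooth, compactly supported in $(0,\infty)$ and equal to $1$ near $1$. With $F=F_\alpha$, the map (\ref{eq:henon}) commutes with rotations and turns the circle $\{\abs{u}=1,\ v=e^{-\ii\alpha}u\}$ through the angle $\alpha$.

Composed with the rotation by $-\alpha$, the map fixes this circle pointwise, with multipliers that depend continuously on $\alpha$. At $\alpha=0$ they are $1,\eps^2,\pm\ii\eps$. The circle is therefore attracting for small $\alpha$. For $m\ge2$, use $m/2$ such blocks, with small angles that are rationally independent together with $\pi$. The period map then has an attracting torus of dimension $m/2$, on which every orbit is dense.

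\subsection*{Remark}
These networks satisfy the hypotheses of Theorem~7 in the preprint of Russo \& Slotine (2010), with $r=0$ and $\Psi$ the average node state. (Add idle components to the medium if $\Psi$ and $z$ are to have equal dimensions.) Their nodes synchronize, but do not entrain to period $2$. The argument given there treats $\Psi(x_1(t),\ldots,x_N(t))$ as a periodic input, which it need not be. The synchronization results for a single medium, Theorems~4 and 5 there, are not affected.

\section{Growth with the number of nodes}\label{sec:N}

When the medium senses the total secretion of the population, the loop gain grows in proportion to $N$. The number of degrees of freedom grows much more slowly.

\begin{Theorem}\label{thm:N}
Consider networks with rate $1$, a scalar medium and $b_i,c_i\le B$.
\begin{enumerate}
\item Every such network has at most $8B^{4/3}N^{2/3}$ degrees of freedom. If $n_i\le n$ for all $i$, it has at most $2B(8^nN)^{1/2}$.
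\item For some absolute constants $B,c>0$ and every $N\ge2$, there is such a network, of period $2$ and with $N$ scalar nodes, whose attractor has dimension and entropy per unit time at least $cN^{1/2}$. There is another, of period $2$ and with $N$ identical nodes of dimension at most $2N^{2/3}$, for which both are at least $cN^{2/3}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The first statement follows from Theorems~\ref{thm:general} and \ref{thm:half} with $\Gamma=B^2N$.

For the second, let $F$ be the chaotic map of Section~\ref{sec:periodic}. To obtain $N^{2/3}$, use (\ref{eq:mux}) with $p=1$ and with $m$ the largest power of two not exceeding $N^{2/3}$. Then $c_i=O(m^{3/2}/N)=O(1)$, and (\ref{eq:lower}) applies.

To obtain scalar nodes, let $m$ be the largest power of two with $2m^2\le N$. Use (\ref{eq:mux}) with $m$ identical nodes, but now take $\beta_j=\gamma_j=m^{-1/2}h_j$ and $a=m^2$. Identity (\ref{eq:had}) holds with $U=I$. The computation of the period map used only (\ref{eq:had}) and $U^2=I$, so (\ref{eq:lower}) still holds.

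The coordinates of a node do not interact with one another. We may thus regard each coordinate of $m^{1/2}(u_i,w_i)$ as a separate scalar node, giving $2m^2$ nodes with input gain $\max\abs{\phi}$. The Jacobian of $G$ is diagonal and bounded. Hence the derivative of $\dot z$ with respect to one scalar node is at most a constant times
$$
a\cdot m^{-1}\cdot m^{-1/2}\cdot m^{-1/2}=1 .
$$
The last three factors come from the average, the rescaling and the entries of $\gamma_j$. Complete the network with $N-2m^2$ uncoupled nodes $\dot x=-x$.
\end{proof}

The scalar network has $\Gamma=O(N)$, so the exponent in Theorem~\ref{thm:half}~ii) is also optimal.

\section{An autonomous example}\label{sec:ring}

Network (\ref{eq:mux}) relies on an external clock. We now show that the dimension bounds of Theorems~\ref{thm:general} and \ref{thm:lp} are attained without one. Each node is a ring of $n$ compartments with first-order transport and degradation:
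\begin{equation}\label{eq:ring}
\begin{aligned}
\dot x_i&=-x_i+\nu(S-I)x_i+\beta z,\qquad i=1,\ldots,N,\\
\dot z&=-z+\tanh\Bigl(\frac1N\sum_{i=1}^N\gamma^Tx_i\Bigr).
\end{aligned}
\end{equation}
Here $(Sx)_l=x_{l+1}$, with indices modulo $n$, and $\nu>0$. The vectors $\beta,\gamma\in\R^n$ may have entries of either sign. Since $S$ is an isometry of every $\ell_p$ norm, the network has rate $1$ and loop gain $\abs{\beta}_p\abs{\gamma}_{p'}$. Since $\tanh$ is bounded, it has a compact global attractor.

\begin{Theorem}\label{thm:ring}
There is an absolute constant $C$ such that, for all $p\in[1,\infty]$ and all integers $m\ge1$, one can choose $n,\nu,\beta,\gamma$ with $\abs{\beta}_p\abs{\gamma}_{p'}\le Cm^{2-\delta}$ and with the following property. For every $N$, the Jacobian of (\ref{eq:ring}) at the origin has at least $m$ eigenvalues with positive real part. In particular, the attractor has dimension at least $m$.
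\end{Theorem}
\begin{proof}
\emph{Choice of signs.} Let $\sigma_j=\pm1$, $j\ge0$, be the Rudin--Shapiro sequence. Each aligned dyadic block of length $2^k$ is, up to sign, the coefficient list of one of two polynomials satisfying $\abs{P_k}^2+\abs{Q_k}^2=2^{k+1}$ on the unit circle (Rudin 1959). Any interval $I$ of nonnegative integers is a disjoint union of such blocks, at most two of each length. Therefore
\begin{equation}\label{eq:RS}
\Bigl\lvert\sum_{j\in I}\sigma_je^{\ii j\vartheta}\Bigr\rvert\le C_1\abs{I}^{1/2}\qquad\text{for all real }\vartheta,
\end{equation}
with $C_1$ absolute. Reversing all signs if necessary, assume that $\sigma_j=1$ for at least half of the indices in $I_m=\{m,\ldots,2m-1\}$.

For $j\in I_m$ and complex $y$ with $\abs{y-j}\le1/2$, put
$$
R_j(y)=\sum_{l\in I_m\setminus\{j\}}\frac{\sigma_l}{y-l}-\sum_{l\in I_m}\frac{\sigma_l}{y+l}.
$$
The second sum has modulus at most $1$. In the first, sum by parts on each side of $j$. At distance $k$ from $j$, the partial sums of the signs are $O(k^{1/2})$ by (\ref{eq:RS}), the weights are $O(k^{-1})$, and their differences are $O(k^{-2})$. Hence $\abs{R_j}\le C_2$ for an absolute constant $C_2$. Fix the absolute constants
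$$
\eta=\frac1{5(C_2+2)},\qquad\Omega=\frac8\eta .
$$

\emph{Choice of couplings.} Norms on the circle are taken for the normalized measure. Let
$$
\rho(\vartheta)=\ii\eta\Omega^2m\sum_{j\in I_m}\sigma_j\bigl(e^{\ii j\vartheta}-e^{-\ii j\vartheta}\bigr).
$$
This function is real, and $\norm{\rho}_{L^\infty}=O(m^{3/2})$ by (\ref{eq:RS}). Let $V=2\mathcal F_{4m}-\mathcal F_{2m}$, where $\mathcal F_M=\sum_{\abs{j}<M}(1-\abs{j}/M)e^{\ii j\vartheta}$ is the Fej\'er kernel. The Fourier coefficients of $V$ equal $1$ for $\abs{j}\le2m$. Also $\norm{V}_{L^1}\le3$ and $\norm{V}_{L^\infty}\le10m$, so
$$
\norm{V}_{L^{\min(p,p')}}\le10\,m^{1/2-\delta}.
$$
Take $(\mathsf b,\mathsf c)=(V,\rho)$ if $p\le2$, and $(\mathsf b,\mathsf c)=(\rho,V)$ otherwise. Set
$$
\beta_l=\mathsf b(2\pi l/n),\qquad\gamma_l=\tfrac1n\,\mathsf c(-2\pi l/n),\qquad\nu=n\Omega/2\pi .
$$
As $n\to\infty$, the gain $\abs{\beta}_p\abs{\gamma}_{p'}$ tends to $\norm{\mathsf b}_{L^p}\norm{\mathsf c}_{L^{p'}}=O(m^{2-\delta})$.

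\emph{The characteristic function.} For $\operatorname{Re}q>0$, the number $q-1$ is an eigenvalue of the Jacobian, with a synchronous eigenvector, whenever
$$
\chi_n(q):=q-\gamma^T\bigl(qI-\nu(S-I)\bigr)^{-1}\beta=0 .
$$
Let $\hat\rho_j$ be the Fourier coefficients of $\rho$. For large $n$, diagonalizing $S$ gives
$$
\chi_n(q)=q-\sum_j\frac{\hat\rho_j}{q-\nu(e^{2\pi\ii j/n}-1)} .
$$
Thus $\chi_n$ converges, locally uniformly on $\operatorname{Re}q>0$, to the function $\chi$ given by
$$
\frac{\chi(\ii\Omega y)}{\ii\Omega m}=\frac ym+\ii\eta\sum_{l\in I_m}\sigma_l\Bigl(\frac1{y-l}-\frac1{y+l}\Bigr).
$$

\emph{Unstable roots.} Fix $j\in I_m$ with $\sigma_j=1$, and substitute $y=j+\eta w$. The right-hand side becomes
$$
\frac jm\cdot\frac{w-w_j}{w}+\eta\Bigl(\frac wm+\ii R_j(y)\Bigr),\qquad w_j=-\ii\,\frac mj .
$$
On the disc $\abs{w-w_j}\le1/4$ we have $\operatorname{Im}w<-1/4$, $\abs{w}\le5/4$ and $\abs{y-j}<1/2$. On its boundary, the first term has modulus at least $1/5$, and the second at most $\eta(5/4+C_2)<1/5$. By Rouch\'e's theorem the disc contains a zero. At that zero,
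$$
\operatorname{Re}q=-\Omega\eta\operatorname{Im}w>2 .
$$

Different indices $j$ give different zeros, all with $\operatorname{Im}q>0$. Counting their conjugates, $\chi$ has at least $m$ zeros in $\operatorname{Re}q>2$. By Hurwitz's theorem, so does $\chi_n$ for all large $n$. The origin then has an unstable manifold of dimension at least $m$, and this manifold lies in the attractor.
\end{proof}

\section{Concluding remarks}

Contraction of the nodes and of the medium limits the collective dynamics even when no two nodes synchronize. For a scalar medium and large loop gain, the largest possible attractor dimension is of order $\Gamma^{1/2}$ in the Euclidean norm and $\Gamma^{2/3}$ in the $\ell_1$ and $\ell_\infty$ norms, and no norm allows more. The three standard matrix measures are interchangeable as certificates of synchronization, but they give different information about the synchronized motion.

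Some points are not settled here. The lower bounds on entropy, and those for nodes of bounded dimension, use time-periodic networks. We have not determined the best dependence on $n$ in Theorem~\ref{thm:half}, or on $d$ in Theorem~\ref{thm:lp}. Finally, the examples are designed worst cases, and particular biochemical circuits may have far fewer degrees of freedom.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:interp}}

Transposing if necessary, assume $1<p<2$. Put $\tilde b=b/\beta$ and $\tilde c=c/\alpha$. For $0\le\operatorname{Re}w\le1$, define vectors $b^w(s)$ and $c^w(t)$ by
$$
b_l^w=\operatorname{sgn}(\tilde b_l)\,\abs{\tilde b_l}^{\,p(1+w)/2},\qquad
c_l^w=\operatorname{sgn}(\tilde c_l)\,\abs{\tilde c_l}^{\,p'(1-w)/2},
$$
with zero entries remaining zero. Let $X_w$ have kernel $\alpha(t)\beta(s)\,c^w(t)^Tb^w(s)$. This family is bounded and continuous on the strip, and analytic inside. Write $M=\norm{\alpha}_{L^2}\norm{\beta}_{L^2}$.

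On $\operatorname{Re}w=0$, both vectors have Euclidean norm at most $1$. So $X_w$ factors through $\mathbb C^n$ as a product of two operators with $S_2$ norms at most $\norm{\alpha}_{L^2}$ and $\norm{\beta}_{L^2}$. Hence $\norm{X_w}_{S_1}\le M$.

On $\operatorname{Re}w=1$, we have $\abs{b^w}_1\le1$ and $\abs{c^w}_\infty\le1$. The kernel is then bounded by $\alpha(t)\beta(s)$, and $\norm{X_w}_{S_2}\le M$.

At $w=2/p-1=2\delta$, both exponents equal $1$ and $X_w$ is the given operator. Fact (d) of Section~\ref{sec:schatten} gives the result. \qed

\subsection*{Proof of Lemma~\ref{lem:ellipsoid}}

We first construct a nonincreasing, possibly discontinuous, family with constant $64^{n-1}$. We use induction on $n$. For $n=1$, take $q_t(v)=\norm{v}_t^2$.

For $n>1$, choose $0=t_0<\cdots<t_L=\tau$ so that $\max_{v\ne0}\norm{v}_{t_{l+1}}/\norm{v}_{t_l}$ equals $1/2$ for $l<L-1$ and is at least $1/2$ for $l=L-1$. Continuity allows these times to be chosen successively. The process ends because $\norm{\cdot}_0$ and $\norm{\cdot}_\tau$ are equivalent.

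Fix $l$. There is a vector $e$ with $\norm{e}_{t_{l+1}}=1$ and $\norm{e}_{t_l}\le2$. By the Hahn--Banach theorem, there is a functional $\varphi$ with $\varphi(e)=1$ and $\abs{\varphi(v)}\le\norm{v}_{t_{l+1}}$. For $t\in[t_l,t_{l+1}]$,
$$
\norm{\varphi(v)e}_t\le2\norm{v}_t,\qquad\norm{v-\varphi(v)e}_t\le3\norm{v}_t .
$$
Let $q'_t$ be the forms given by the induction hypothesis on $\ker\varphi$ over this interval, and set
$$
q^l_t(v)=2\varphi(v)^2\norm{e}_t^2+2q'_t\bigl(v-\varphi(v)e\bigr).
$$
This is nonincreasing in $t$, and $\norm{v}_t^2\le q_t^l(v)\le26\cdot64^{n-2}\norm{v}_t^2$.

To join the intervals, define
$$
q_t=q^l_t+\sum_{l<j<L}q^j_{t_j}\qquad\text{for }t_l\le t<t_{l+1},
$$
with $q_\tau=q_\tau^{L-1}$. At an interior time $t_{l+1}$, the form drops by $q^l_{t_{l+1}}\ge0$, so $q_t$ is nonincreasing. For $l<j<L$ we have $\norm{v}_{t_j}\le2^{-(j-l-1)}\norm{v}_t$. Therefore
$$
\norm{v}_t^2\le q_t(v)\le26\cdot64^{n-2}\bigl(1+\tfrac43\bigr)\norm{v}_t^2\le64^{n-1}\norm{v}_t^2,
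$$
which completes the induction.

Finally, extend $q_t$ by constants outside $[0,\tau]$, convolve it in $t$ with a nonnegative mollifier, and multiply by $2$. The result is smooth and nonincreasing. The norms are uniformly continuous in $t$ on a fixed unit sphere. For a narrow enough mollifier, the new form thus lies between $\norm{v}_t^2$ and $4\cdot64^{n-1}\norm{v}_t^2$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Angeli, D., Martini, D., Innocenti, G. \& Tesi, A. (2023), `A small-gain theorem for 2-contraction of nonlinear interconnected systems', arXiv:2305.03211.
\item Anikushin, M. (2023), `Variational description of uniform Lyapunov exponents via adapted metrics on exterior products', arXiv:2304.05713.
\item Appeltant, L. et al. (2011), `Information processing using a single dynamical node as complex system', \emph{Nature Communications} 2, 468.
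\item Danino, T., Mondrag\'on-Palomino, O., Tsimring, L. \& Hasty, J. (2010), `A synchronized quorum of genetic clocks', \emph{Nature} 463, 326--330.
\item Douady, A. \& Oesterl\'e, J. (1980), `Dimension de Hausdorff des attracteurs', \emph{C. R. Acad. Sci. Paris} 290, 1135--1138.
\item Garcia-Ojalvo, J., Elowitz, M. B. \& Strogatz, S. H. (2004), `Modeling a synthetic multicellular clock: repressilators coupled by quorum sensing', \emph{Proc. Natl. Acad. Sci. USA} 101, 10955--10960.
\item Gesztesy, F., Latushkin, Y. \& Makarov, K. A. (2007), `Evans functions, Jost functions, and Fredholm determinants', \emph{Arch. Ration. Mech. Anal.} 186, 361--421.
\item Gohberg, I. C. \& Krein, M. G. (1969), \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society.
\item Iglesias, P. A. (2001), `Tradeoffs in linear time-varying systems: an analogue of Bode's sensitivity integral', \emph{Automatica} 37, 1541--1550.
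\item Johnson, W. B., K\"onig, H., Maurey, B. \& Retherford, J. R. (1979), `Eigenvalues of $p$-summing and $\ell_p$-type operators in Banach spaces', \emph{J. Funct. Anal.} 32, 353--380.
\item Lohmiller, W. \& Slotine, J.-J. E. (1998), `On contraction analysis for non-linear systems', \emph{Automatica} 34, 683--696.
\item Maass, W., Joshi, P. \& Sontag, E. D. (2007), `Computational aspects of feedback in neural circuits', \emph{PLoS Comput. Biol.} 3, e165.
\item Mallet-Paret, J. (1976), `Negatively invariant sets of compact maps and an extension of a theorem of Cartwright', \emph{J. Differential Equations} 22, 331--348.
\item Muldowney, J. S. (1990), `Compound matrices and ordinary differential equations', \emph{Rocky Mountain J. Math.} 20, 857--872.
\item Ofir, R., Bullo, F. \& Margaliot, M. (2024), `A sufficient condition for 2-contraction of a feedback interconnection', arXiv:2408.12790.
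\item Ofir, R., Ovseevich, A. \& Margaliot, M. (2024), `Contraction and $k$-contraction in Lurie systems with applications to networked systems', \emph{Automatica} 159, 111341.
\item Rudin, W. (1959), `Some theorems on Fourier coefficients', \emph{Proc. Amer. Math. Soc.} 10, 855--859.
\item Ruelle, D. (1978), `An inequality for the entropy of differentiable maps', \emph{Bol. Soc. Brasil. Mat.} 9, 83--87.
\item Russo, G. \& Slotine, J.-J. (2010), `Global convergence of quorum-sensing networks', arXiv:1003.5704.
\item Simon, B. (2005), \emph{Trace Ideals and Their Applications}, 2nd edn, American Mathematical Society.
\item Smale, S. (1974), `A mathematical model of two cells via Turing's equation', in \emph{Some Mathematical Questions in Biology V}, American Mathematical Society, 15--26.
\item Wang, W. \& Slotine, J.-J. E. (2005), `On partial contraction analysis for coupled nonlinear oscillators', \emph{Biol. Cybern.} 92, 38--53.
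\item Wu, C., Kanevskiy, I. \& Margaliot, M. (2022), `$k$-contraction: theory and applications', \emph{Automatica} 136, 110048.
\end{list}

\end{document}
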